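# Determining a Convex Composite Objective from Its Gradient Mapping: Sharp Bounds for Steps up to 1/L

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask what the gradient mapping $\phi$ of a convex composite problem $F=f+g$ on $\mathbb R^d$ reveals about $F$. A proximal algorithm in feedback form sees only $\phi$, whereas its Lyapunov function is built from $F$, and different objectives can share one $\phi$. We consider stepsizes $\alpha\le 1/L$, arbitrary closed convex $g$, and problems with a minimizer. We first show that if two problems have the same $\phi$, then the gradients of their smooth terms differ by a nonexpansive gradient field evaluated at $\phi$. We then deduce that their optimality gaps after a proximal gradient step from $y$ differ by at most $\frac\alpha2\|\phi(y)\|^2$, and that this constant is optimal. The scalar function $\|\phi\|$ alone determines the gap of the forward–backward envelope within $\frac{2\alpha}{3}\|\phi\|^2$. Finally, we give conditions for exact determination. When $g$ is differentiable, two stepsizes determine $F$ up to an additive constant. For generic real-analytic problems, one stepsize $\alpha<1/L$ determines $F$ up to a positive factor and an additive constant if $d\ge3$, and this fails for $d=2$.

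**Index Terms**—Composite Convex Optimization, Gradient Mapping, Forward–Backward Envelope, Lyapunov Functions, Determination of Convex Functions.

## I. INTRODUCTION

Many estimation and control problems minimize a sum $F=f+g$ of a smooth convex term and a convex term with a simple proximal operator. The proximal gradient method and its accelerated variant [1], [2] use such a problem through a single map, the gradient mapping $\phi$. Fazlyab, Ribeiro, Morari, and Preciado [3] take this map as the only nonlinearity of a feedback loop, and certify rates with Lyapunov functions that contain the gap $F-F_\star$. In the earlier framework of Lessard et al. [4], $\nabla f$ and $\partial g$ are separate blocks. Once they are merged, neither $F$ nor $\nabla f$ appears in the dynamics, and different objectives can generate exactly the same loop. Our goal is to find out how much of the problem survives in $\phi$.

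For a single convex function, the corresponding question is well understood. The function is determined, up to a constant, by its proximal operator [5] and by its subdifferential [6], and the maps that are proximal operators have been characterized [5], [7]. More recently, Boulmezaoud, Cieutat, and Daniilidis [8] showed that the norm of the gradient suffices for smooth convex functions that are bounded below. Pérez-Aros, Salas, and Vilches [9] extended this to subgradients of minimal norm, and Daniilidis and Drusvyatskiy [10] proved a stability estimate.

These results settle our question if both problems are known to have $g=0$, or both $f=0$, since $\phi$ is then a gradient. In general it is not, because compositions of proximal operators need not be proximal operators [11]. Patrinos and Bemporad [12] showed that $\phi$ is a variable-metric gradient of the forward–backward envelope, but the metric depends on the unknown $f$. We know of no earlier determination result for the gradient mapping of a general composite problem.

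In this paper, we first show by examples that exact determination fails (Section II). Our main result describes the ambiguity: it depends on a point only through the value of $\phi$ there, and it obeys a sharp bound that is independent of the dimension (Theorem 1). As a consequence, a convergence rate for one objective transfers, after one extra step, to every objective with the same loop (Section III-B). We also extend the comparison argument of [8], [9] to the residual $\|\phi\|$ (Section III-C). We then identify two situations in which the ambiguity disappears or reduces to a scalar factor (Section IV). The second uses a correspondence with entropies of hyperbolic conservation laws [13]–[15].

**Notation and Preliminaries.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $b^*$ for the convex conjugate of $b$. We identify a symmetric matrix $H$ with the form $H(\xi,\zeta)=\xi^\top H\zeta$. The derivative along a vector field $r$ is $D_r$. The largest strong convexity moduli of $f$ and $g$ are $m_f\ge0$ and $m_g\ge0$. A tilde marks the objects of a second problem. All proofs are in the Appendix.

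## II. OBJECTIVES THAT SHARE A GRADIENT MAPPING

### A. State-space Formulation

Fix $\alpha>0$. We call a pair $(f,g)$ *admissible* if:

- $f:\mathbb R^d\to\mathbb R$ is convex, with an $L$-Lipschitz gradient for some $L\le1/\alpha$;
- $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex;
- $F=f+g$ attains its minimum $F_\star$.

The proximal gradient operator and the gradient mapping are
$$T(y)=\operatorname{prox}_{\alpha g}(y-\alpha\nabla f(y)),\qquad \phi(y)=\frac{y-T(y)}{\alpha}.\tag{1}$$
Both are defined on all of $\mathbb R^d$. The map $T$ is nonexpansive, and the zeros of $\phi$ are the minimizers of $F$. The algorithms considered in [3] have the form
$$\xi_{k+1}=A_k\xi_k+B_ku_k,\qquad y_k=C_k\xi_k,\qquad u_k=\phi(y_k).\tag{2}$$
We call two admissible pairs *equivalent* if $\phi=\tilde\phi$ on $\mathbb R^d$. Every system (2) has the same trajectories on equivalent pairs.

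### B. Envelope and Examples

The forward–backward envelope [12] is
$$E(y)=\min_x\Big\{f(y)+\langle\nabla f(y),x-y\rangle+g(x)+\frac1{2\alpha}\|x-y\|^2\Big\}.\tag{3}$$
The minimum is attained at $x=Ty$, and
$$F(Ty)\le E(y)\le F(y)-\frac\alpha2\|\phi(y)\|^2.\tag{4}$$
In particular, $E\ge F_\star$, with equality at the minimizers of $F$. The following examples show three sources of ambiguity.

**Example 1 (Moving Curvature)** For $0<\epsilon<1/\alpha$, let
$$f=\frac\epsilon2\|\cdot\|^2,\quad g=0,\qquad \tilde f=0,\quad \tilde g=\frac{\epsilon}{2(1-\alpha\epsilon)}\|\cdot\|^2 .$$
Both pairs have $\phi(y)=\epsilon y$ and optimal value zero. Direct computation gives
$$\nabla\tilde f-\nabla f=-\phi,\qquad \tilde E-E=\frac\alpha2\|\phi\|^2,\qquad (\tilde F-F)\circ T=\frac\alpha2(1-\alpha\epsilon)\|\phi\|^2 .$$

**Example 2 (Rescaling)** For $c>0$, the pair
$$\tilde f=cf+\frac{1-c}{2\alpha}\|\cdot\|^2,\qquad \tilde g=cg-\frac{1-c}{2\alpha}\|\cdot\|^2\tag{5}$$
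has objective $cF$ and the same operator $T$. It is admissible exactly when
$$\frac1{1+\alpha m_g}\le c\le\frac1{1-\alpha m_f}.\tag{6}$$
In a separable problem, each coordinate can have its own factor. Equivalent objectives may therefore have different level sets.

**Example 3 (Dead Zone)** Let $d=1$ and $\alpha<1$. Let $g$ be the indicator of $[0,\infty)$, and let $f(y)=2y+\sqrt{1+y^2}$. Since $f'>1$, we have $Ty=0$ for $y\le\alpha$. Adding to $f$ a sufficiently small smooth bump supported in $(0,\alpha/2)$ changes $F$. It does not change $T$, either for the stepsize $\alpha$ or for any larger one.

## III. APPROXIMATE DETERMINATION

### A. Structure of Equivalent Pairs

The Jacobian of $T$ is in general not symmetric. However, multiplying it by $I-\alpha\nabla^2f$ makes it symmetric, and equivalent pairs provide two such symmetrizers. The next lemma compares them.

**Lemma 1** *Let $0\preceq H,\tilde H\preceq I$ and $\|J\|<1$. Suppose that $HJ$ and $\tilde HJ$ are symmetric, with $HJ\succeq J^\top J$ and $\tilde HJ\succeq J^\top J$. Then $(H-\tilde H)(I-J)^{-1}$ is symmetric and has norm at most one.*

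The two terms $H(I-J)^{-1}$ and $\tilde H(I-J)^{-1}$ can be arbitrarily large, so the lemma expresses a cancellation. Taking $\phi$ rather than $y$ as the independent variable turns this cancellation into a global statement.

**Theorem 1 (Main Result)** *Let $(f,g)$ and $(\tilde f,\tilde g)$ be equivalent admissible pairs. There is a function $\Theta:\mathbb R^d\to\mathbb R$, with $\Theta(0)=0$ and a 1-Lipschitz gradient, such that for every $y$, with $p=\phi(y)$,*
$$\nabla\tilde f(y)-\nabla f(y)=\nabla\Theta(p),\tag{7a}$$
$$(\tilde E(y)-\tilde F_\star)-(E(y)-F_\star)=\alpha\big(\Theta(p)-\langle\nabla\Theta(p),p\rangle\big).\tag{7b}$$
*Moreover,*
$$\big|(\tilde E(y)-\tilde F_\star)-(E(y)-F_\star)\big|\le\frac\alpha2\|\phi(y)\|^2,\tag{8a}$$
$$\big|(\tilde F(Ty)-\tilde F_\star)-(F(Ty)-F_\star)\big|\le\frac\alpha2\|\phi(y)\|^2.\tag{8b}$$
*The Lipschitz constant of $\nabla\Theta$ and the constants in (8) cannot be lowered, in any dimension and under any prescribed bound $L\in(0,1/\alpha]$ on both pairs.*

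Theorem 1 shows that the elementary ambiguity of Example 1 is the worst possible. It requires neither smoothness of $g$ nor strong convexity.

Identity (7a) also says what is lost when the two blocks of [4] are merged. For a minimizer $x_\star$, the hidden signal $\nabla f(y)-\nabla f(x_\star)$ is determined by the map $\phi$ within $\|\phi(y)\|$. This error can be far smaller than the signal itself. For instance, take $\alpha=1$ and two lines through the origin at an angle $\vartheta$. Let $f$ be half the squared distance to the first, and let $g$ be the indicator of the second. At a unit vector on the second line, $\|\nabla f\|=\sin\vartheta$, while $\|\phi\|=\sin^2\vartheta$.

### B. Consequences for Convergence Rates

Combining (8b) with (4) gives, for equivalent pairs and every $x$,
$$\tilde F(Tx)-\tilde F_\star\le F(x)-F_\star.\tag{9}$$
Thus any bound on $F(x_k)-F_\star$, however it was obtained, holds at $Tx_k$ for every equivalent objective.

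We can also remove the choice of objective from the analysis. Let $\bar F$ be the pointwise supremum of $\tilde F-\tilde F_\star$ over the equivalence class. It is convex and depends only on $\phi$. By (8b),
$$0\le \bar F(Ty)-(F(Ty)-F_\star)\le\frac\alpha2\|\phi(y)\|^2 .$$
Every member of the class satisfies [3, Lemma 1] with $m_f=0$ and $L_f=1/\alpha$. Taking suprema gives
$$\bar F(Ty)\le\bar F(x)+\langle\phi(y),y-x\rangle-\frac\alpha2\|\phi(y)\|^2 .$$
The certificates of [3] for these parameters therefore remain valid with a Lyapunov function defined by the loop alone.

Finally, consider estimating $F(Ty)-F_\star$ from complete knowledge of $\phi$. The midpoint of the possible values has error at most $\frac\alpha4\|\phi(y)\|^2$, and by Example 1 no rule has a smaller constant. An explicit rule comes within a factor of two.

**Proposition 1** *For an admissible pair and every $y$,*
$$\Big|F(Ty)-F_\star-\alpha\sum_{k\ge1}\|\phi(T^ky)\|^2\Big|\le\frac\alpha2\|\phi(y)\|^2.\tag{10}$$

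The proof uses the decrease of subgradient norms along the iteration, which is known from [16].

### C. Determination by the Residual

We now suppose that only the norm of $\phi$ is known. The two problems may then have different operators $T$.

**Theorem 2** *Let $(f,g)$ and $(\tilde f,\tilde g)$ be admissible, with $L$-Lipschitz gradients and $\alpha L\le1$. If $\|\phi\|\le\theta\|\tilde\phi\|$ on $\mathbb R^d$ for some $\theta>0$, then*
$$E-F_\star\le\theta\Big(\tilde E-\tilde F_\star+\frac{2\alpha}{4-\alpha L}\|\tilde\phi\|^2\Big).\tag{11}$$
*In particular, if $\|\phi\|=\|\tilde\phi\|$, then the two envelope gaps differ by at most $\frac{2\alpha}{4-\alpha L}\|\phi\|^2\le\frac{2\alpha}{3}\|\phi\|^2$.*

When $g=\tilde g=0$, the hypothesis does not involve $\alpha$, and letting $\alpha\to0$ recovers the comparison principle for smooth convex functions with minimizers [8], [9]. By Example 1, the constant in (11) is asymptotically optimal as $\alpha L\to0$. We do not know the best constant for fixed $\alpha L$.

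## IV. EXACT DETERMINATION

### A. Two Stepsizes

An algorithm with varying stepsizes has access to more than one gradient mapping. For differentiable $g$, two of them remove all ambiguity in $F$ except for an additive constant.

**Theorem 3** *Let $0<\alpha_1<\alpha_2$. Suppose that $(f,g)$ and $(\tilde f,\tilde g)$ are admissible and equivalent for both stepsizes, and that $g$ is real-valued and differentiable. Then $\tilde f-f$ is affine and $\tilde F-F$ is constant.*

Example 3 shows that the hypothesis on $g$ cannot simply be dropped.

### B. One Stepsize

For a smooth problem, the symmetry of $(I-\alpha\nabla^2f)\,DT$ says that $\frac12\|\cdot\|^2-\alpha f$ is a convex entropy of the conservation law $\partial_t y+\partial_s T(y)=0$ [13]. Equivalent pairs thus give different entropies of one flux. It is classical that strictly hyperbolic systems of two equations have many local entropies [14], and that the problem is overdetermined for larger systems [13]. Jenssen and Kogan [15] studied the number of entropies by means of eigenvector frames. We use this method to obtain a global statement, in which the competing pair is only assumed to be admissible.

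**Theorem 4** *For each $d\ge3$ there is a nonzero polynomial $R_d$, in the partial derivatives of orders two to five of two functions, with the following property. Let $(f,g)$ be admissible and real-analytic on $\mathbb R^d$, with $\alpha L<1$. Suppose that, for some $y$, the polynomial $R_d$ does not vanish at the derivatives of $\alpha f$ at $y$ and of $\alpha g$ at $Ty$. Then the objectives of the pairs equivalent to $(f,g)$ are exactly the functions $cF+\mathrm{const}$ with $c$ satisfying (6).*

Taking $y=x_\star$ shows in what sense the hypothesis is generic: it excludes only an algebraic hypersurface of Taylor coefficients at the minimizer. If, in addition, neither $f$ nor $g$ is strongly convex, then (6) forces $c=1$. In the plane, the situation is different.

**Proposition 2** *Let $d=2$. Let $f_0,g_0$ be diagonal quadratic forms with $0\prec\alpha\nabla^2f_0\prec I$ and $\nabla^2g_0\succ0$, whose operator $T_0$ has distinct eigenvalues. There is $\epsilon>0$ with the following property. Suppose that $f,g$ are smooth and minimized at the origin, and that for all $y$,*
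$$\|\nabla^2(f-f_0)(y)\|+\|\nabla^2(g-g_0)(y)\|\le\epsilon,\qquad \|D^3f(y)\|+\|D^3g(y)\|\le\frac{\epsilon}{(1+\|y\|)^2}.$$
*Then the objectives of the pairs equivalent to $(f,g)$ span an infinite-dimensional space.*

Perturb $f_0$ and $g_0$ by small polynomials of degrees two to five, multiplied by $e^{-\|y\|^2}$. This gives real-analytic examples whose Taylor coefficients of these orders fill an open set. Hence Theorem 4 is false for $d=2$.

## V. CONCLUSIONS

For stepsizes up to $1/L$, we have shown that the gradient mapping determines the optimality gap after a proximal gradient step within $\frac\alpha2\|\phi\|^2$, and that this is optimal. It also determines the gradient of the smooth term up to a nonexpansive function of $\phi$. Exact determination holds with two stepsizes for differentiable $g$, and up to scale for generic analytic problems in dimension at least three. Longer steps, the best constant in Theorem 2, and exact determination for structured nonsmooth regularizers remain open.

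## APPENDIX

### A. Preliminaries

Except in Appendix F, we replace $(f,g)$ by $(\alpha f,\alpha g)$, so that $\alpha=1$ and $L\le1$. As in difference-of-convex programming [17], put
$$a=\tfrac12\|\cdot\|^2-f,\qquad b=\tfrac12\|\cdot\|^2+g .$$
Then $a$ is convex with a nonexpansive gradient, and $b$ is 1-strongly convex. With $w=\nabla a(y)$, we have
$$F=b-a,\qquad Ty=\nabla b^*(w),\qquad E(y)=\langle w,y\rangle-a(y)-b^*(w).\tag{12}$$
The last expression is a $C^1$ function of $(y,w)$. At $w=\nabla a(y)$, its partial gradients are $0$ and $\phi(y)$. Hence, along any locally Lipschitz curve $y(t)$, for almost every $t$,
$$\frac{d}{dt}E(y)=\langle\phi(y),\dot w\rangle.\tag{13}$$

### B. Proof of Lemma 1

Let $J\xi=\tau\xi$ with $\xi\ne0$, allowing complex values. If $\tau\ne0$, then $\tau\,\xi^*\tilde H\xi\ge|\tau|^2\|\xi\|^2$. So $\tau$ is real and positive, and
$$\xi^*\tilde H\xi\ge\tau\|\xi\|^2.\tag{14}$$
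This inequality also holds for $\tau=0$.

Suppose that $J\zeta=\tau\zeta+\xi$ for a real eigenvector $\xi$. Symmetry of $\tilde HJ$ gives $\tilde H(\xi,\xi)=0$. Thus $\tilde H\xi=0$, and $\tau=0$ by (14). But then
$$\|\xi\|^2=\|J\zeta\|^2\le\tilde H(\zeta,J\zeta)=\tilde H(\zeta,\xi)=0,$$
a contradiction. Therefore $J$ is diagonalizable, with eigenvalues in $[0,1)$.

Since $HJ$ and $\tilde HJ$ are symmetric, distinct eigenspaces of $J$ are orthogonal for both $H$ and $\tilde H$. Write $\xi=\sum_\tau\xi_\tau$ accordingly. By (14) and $H\preceq I$, we have $\tilde H(\xi_\tau,\xi_\tau)\ge\tau H(\xi_\tau,\xi_\tau)$. Hence
$$\xi^\top(H-\tilde H)(I-J)^{-1}\xi=\sum_\tau\frac{(H-\tilde H)(\xi_\tau,\xi_\tau)}{1-\tau}\le\sum_\tau H(\xi_\tau,\xi_\tau)=H(\xi,\xi)\le\|\xi\|^2 .$$
The matrix is symmetric by the same orthogonality. Exchanging $H$ and $\tilde H$ gives the lower bound. ∎

### C. Proof of Theorem 1

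Put $v=\nabla\tilde f-\nabla f=\nabla a-\nabla\tilde a$.

*Step 1: the contractive case.* Suppose that $T$ is a strict contraction. Then $\phi=I-T$ is a bi-Lipschitz bijection of $\mathbb R^d$, and we can use $p=\phi(y)$ as the independent variable. By (13), along every segment in the $p$-space,
$$\frac d{dt}\big(\langle w,p\rangle-E\big)=\langle w,\dot p\rangle .$$
So the Lipschitz map $p\mapsto w$ is a gradient. The same holds for $p\mapsto\tilde w$. Hence $v(y)=w-\tilde w=\nabla\Theta(p)$ for some $\Theta$ with a Lipschitz gradient.

Bi-Lipschitz maps preserve null sets. By Rademacher's theorem, for almost every $p$ the matrices $H=\nabla^2a(y)$, $\tilde H=\nabla^2\tilde a(y)$, and $J=DT(y)$ exist. The Jacobians of $w$ and $\tilde w$ with respect to $p$ are $H(I-J)^{-1}$ and $\tilde H(I-J)^{-1}$, and they are symmetric. Equivalently, $HJ$ and $\tilde HJ$ are symmetric. Moreover, $w\in\partial b(Ty)$ and $b$ is 1-strongly convex, so
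$$\langle\nabla a(y')-\nabla a(y),Ty'-Ty\rangle\ge\|Ty'-Ty\|^2 .$$
Letting $y'\to y$, and repeating the argument for the second pair, we obtain
$$HJ=J^\top H\succeq J^\top J,\qquad \tilde HJ=J^\top\tilde H\succeq J^\top J.\tag{15}$$
Lemma 1 gives $\|\nabla^2\Theta\|\le1$ almost everywhere. Thus $\nabla\Theta$ is 1-Lipschitz.

*Step 2: the general case.* For $0<\rho<1$, replace $a$ by $a(\rho\,\cdot)/\rho$ and $\tilde a$ by $\tilde a(\rho\,\cdot)/\rho$, and keep $b$ and $\tilde b$. The new pairs are admissible. They are still equivalent, with the common operator $T(\rho\,\cdot)$, which is a strict contraction. Step 1 gives functions $\Theta_\rho$ with 1-Lipschitz gradients such that
$$\nabla\Theta_\rho\big(y-T(\rho y)\big)=v(\rho y).$$
Normalize $\Theta_\rho(0)=0$. All the gradients equal $v(0)$ at the point $-T(0)$. By the Arzelà–Ascoli theorem, they converge locally uniformly along a sequence $\rho\to1$. The limit is a 1-Lipschitz gradient $\nabla\Theta$ satisfying (7a). Since (15) is homogeneous under this rescaling, it also holds almost everywhere for the original pairs.

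*Step 3: the envelope.* Along a segment in the $y$-space, (13) and (7a) give
$$\frac d{dt}(\tilde E-E)=-\langle p,\dot v\rangle=\frac d{dt}\big(\Theta(p)-\langle\nabla\Theta(p),p\rangle\big).$$
Integrating from a common minimizer, where $p=0$, proves (7b). Its right-hand side equals
$$\int_0^1\langle\nabla\Theta(tp)-\nabla\Theta(p),p\rangle\,dt,$$
which is at most $\frac12\|p\|^2$ in absolute value. This is (8a).

*Step 4: the objective.* Since $Ty=y-p$, the definition (3) gives
$$F(Ty)=E(y)-\tfrac12\|p\|^2+\int_0^1\langle\nabla f(y)-\nabla f(y-tp),p\rangle\,dt .$$
Subtract this identity from its counterpart for $\tilde F$, and use (7). The difference of the gaps in (8b) becomes
$$\Theta(p)-\int_0^1\langle v(y-tp),p\rangle\,dt=\int_0^1\big\langle\nabla\Theta((1-t)p)-\nabla\Theta(\phi(y-tp)),\,p\big\rangle\,dt .$$
The two arguments of $\nabla\Theta$ differ by
$$\phi(y-tp)-(1-t)p=Ty-T(y-tp),$$
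which has norm at most $t\|p\|$. This proves (8b). Optimality of all three constants follows from Example 1 as $\epsilon\to0$. ∎

### D. Proof of Proposition 1

Let $x_k=T^ky$, $p_k=\phi(x_k)=x_k-x_{k+1}$, and $q_k=\nabla f(x_k)$. Put $s_k=p_k-q_k\in\partial g(x_{k+1})$ and $n_k=q_{k+1}+s_k$. Define the nonnegative numbers
$$\delta_k=f(x_{k+1})-f(x_k)+\langle q_k,p_k\rangle\quad(k\ge0),$$
$$\delta_k'=g(x_k)-g(x_{k+1})-\langle s_k,p_k\rangle\quad(k\ge1).$$
The standard lower bound for 1-smooth convex functions, and the convexity of $g$, give
$$2\delta_k\le2\langle q_k-q_{k+1},p_k\rangle-\|q_k-q_{k+1}\|^2=\|p_k\|^2-\|n_k\|^2,$$
$$2\delta'_k\le2\langle s_{k-1}-s_k,p_k\rangle\le\|n_{k-1}\|^2-\|p_k\|^2 .$$
For $k\ge1$, we have $F(x_k)-F(x_{k+1})-\|p_k\|^2=\delta_k'-\delta_k$. This is at most $\frac12(\|n_{k-1}\|^2-\|n_k\|^2)$ in absolute value. Sum over $k\ge1$, and use $\|n_0\|\le\|p_0\|$ and $F(x_k)\to F_\star$ [1]. ∎

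### E. Proof of Theorem 2

Let $y(t)$ solve $\dot y=-\tilde\phi(y)$, and write $p=\tilde\phi(y)$ and $q=\nabla\tilde f(y)$. Cocoercivity of $\nabla\tilde f$ and the inclusion $p-q\in\partial\tilde g(y-p)$ give, almost everywhere,
$$L\langle\dot q,\dot y\rangle\ge\|\dot q\|^2,\qquad\langle\dot p-\dot q,\dot y-\dot p\rangle\ge0 .$$
Completing a square, as in the analysis of long forward–backward steps [18], we obtain
$$\langle\dot p,\dot y\rangle\ge\langle\dot q,\dot y\rangle+\|\dot p\|^2-\langle\dot q,\dot p\rangle\ge\Big(1-\frac L4\Big)\langle\dot q,\dot y\rangle .$$
The left-hand side equals $-\frac12\frac d{dt}\|p\|^2$. By (13), $-\frac d{dt}\tilde E=\|p\|^2-\langle\dot q,\dot y\rangle$. Therefore
$$\int_0^\infty\|p\|^2dt\le\tilde E(y(0))-\tilde F_\star+\frac2{4-L}\|\tilde\phi(y(0))\|^2.\tag{16}$$

The trajectory is bounded, because $\tilde\phi$ is monotone and has a zero. By (16), it has a cluster point at which $\tilde\phi=0$. At that point $\phi=0$ as well, so $E=F_\star$ there. Since $\nabla a$ is nonexpansive, (13) gives
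$$\Big|\frac d{dt}E\Big|\le\|\phi(y)\|\,\|\dot y\|\le\theta\|p\|^2 .$$
Integrating and applying (16) proves (11). ∎

### F. Proof of Theorem 3

Use the subscripts 1 and 2 for the two stepsizes. The maps $I-\alpha_1\nabla f$, $I-\alpha_1\nabla\tilde f$, and $\operatorname{prox}_{\alpha_1g}$ are bijections of $\mathbb R^d$. Hence so are $T_1$ and $\operatorname{prox}_{\alpha_1\tilde g}$, and $\tilde g$ is differentiable everywhere. For $i=1,2$, we have $\phi_i(y)=\nabla f(y)+\nabla g(T_iy)$, and likewise for the second pair. Thus $v=\nabla\tilde f-\nabla f$ satisfies
$$v(y)=(\nabla g-\nabla\tilde g)(T_iy).\tag{17}$$
In particular, $v$ is constant along any sequence $y_{k+1}=T_1^{-1}T_2y_k$.

If $x=T_iy$, then
$$E_i(y)=g(x)+\max_z\Big\{f(z)+\langle\nabla g(x),z-x\rangle-\frac1{2\alpha_i}\|z-x\|^2\Big\}.$$
Indeed, the function in braces is concave and stationary at $z=y$, where the right-hand side agrees with (3). Apply this with $x=T_2y_k=T_1y_{k+1}$, testing the maximum for $i=2$ at $z=y_{k+1}$. We get
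$$E_2(y_k)\ge E_1(y_{k+1})+\frac{\alpha_1^2}2\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)\|\phi_1(y_{k+1})\|^2 .$$
Since $E_1\ge E_2\ge F_\star$, it follows that $\phi_1(y_k)\to0$.

Theorem 1 for the stepsize $\alpha_1$ now gives $v(y_0)=\nabla\Theta(\phi_1(y_k))\to\nabla\Theta(0)$. As $y_0$ is arbitrary, $v$ is constant. The claim follows from (17) and the surjectivity of $T_1$. ∎

### G. Proof of Theorem 4

Write $H=\nabla^2a$ and $J=DT$, and define the linear operator
$$\mathcal P\psi=\nabla^2\psi\,J-J^\top\nabla^2\psi .$$
By (15), $\mathcal Pa=0$ and $\mathcal P\tilde a=0$. We call the derivatives of orders two to five of $a$ at $y$ and of $b$ at $Ty$ the *jet* of the problem at $y$.

*Step 1: equations in an eigenvector frame.* Suppose that $H\succ0$ and that $J$ has simple eigenvalues $\tau_i$ near a point. Choose smooth $H$-orthonormal eigenvector fields $r_i$. If $\mathcal P\psi=0$, then $\Psi=\nabla^2\psi$ satisfies $\Psi(r_i,r_j)=\lambda_i\delta_{ij}$ for some functions $\lambda_i$. The solution $\psi=a$ has $\lambda_i\equiv1$.

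For $i\ne j$, expand the identity $(D_{r_j}\Psi)(r_i,r_i)=(D_{r_i}\Psi)(r_i,r_j)$. It expresses $D_{r_j}\lambda_i$ as a linear combination of $\lambda_i$ and $\lambda_j$. The combination vanishes when both equal one, so
$$D_{r_j}\lambda_i=\Gamma_{ij}(\lambda_j-\lambda_i),\qquad\Gamma_{ij}=-H(r_j,D_{r_i}r_i).\tag{18}$$

Next, put $t^i_{jk}=H(r_i,D^2T(r_j,r_k))$. For distinct $i,j,k$, differentiating $\mathcal P\psi=0$ along $r_k$ gives
$$(\tau_i-\tau_j)\,D^3\psi(r_i,r_j,r_k)=\lambda_it^i_{jk}-\lambda_jt^j_{ik}.$$
Since $D^3\psi$ is symmetric, we obtain $\sum_{\rm cyclic}(\tau_j-\tau_k)t^i_{jk}\lambda_i=0$. The coefficients sum to zero, because $\lambda\equiv1$ is a solution. Put $\nu=\lambda_2-\lambda_1$. For $k\ge3$, wherever $t^k_{12}\ne0$, this relation reads
$$\lambda_k-\lambda_1=\mu_k\nu,\qquad\mu_k=\frac{(\tau_k-\tau_1)\,t^2_{1k}}{(\tau_2-\tau_1)\,t^k_{12}}.\tag{19}$$

*Step 2: an open set of rigid jets.* We claim that there is a nonempty open set of jets at $y=0$ for which every smooth $\psi$ with $\mathcal P\psi=O(\|y\|^4)$ has $\nabla^2\psi(0)\in\mathbb RH(0)$. This is a local statement, and the jets need not come from admissible pairs.

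Fix distinct $\sigma_i>0$, and define $a$ and $b$ by
$$a(y)=\tfrac12\|y\|^2+\epsilon y_1y_2\sum_{k\ge3}y_k,\qquad b(\sigma_1y_1,\dots,\sigma_dy_d)=\tfrac12\sum_i\sigma_iy_i^2+\tfrac\epsilon4y_1y_2^2y_3^2 .$$
Solving $\nabla b(Ty)=\nabla a(y)$ near the origin gives
$$(Ty)_i=\sigma_iy_i+\epsilon\,\partial_i\Big(\sigma_iy_1y_2\sum_{k\ge3}y_k-\tfrac14y_1y_2^2y_3^2\Big)+O(\epsilon^2).$$
Here and below, estimates in $\epsilon$ hold together with their $y$-derivatives. The $r_i$ tend to the coordinate vectors, and $\Gamma_{ij}=O(\epsilon)$. Also, $t^k_{12}(0)/\epsilon\to\sigma_k$, and every $\mu_k$ has a smooth limit. In particular,
$$\mu:=\mu_3=\frac{(\sigma_3-\sigma_1)(\sigma_2-y_2y_3)}{(\sigma_2-\sigma_1)(\sigma_3-y_2y_3)}+O(\epsilon).$$
The limit of $\mu(0)$ is neither $0$ nor $1$.

By (19), every difference $\lambda_i-\lambda_j$ is a smooth multiple of $\nu$. Apply (18) to $\lambda_3-\lambda_2$ along $r_1$, to $\lambda_3-\lambda_1$ along $r_2$, and to $\lambda_2-\lambda_1$ along $r_k$. This shows that
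$$D_{r_1}((\mu-1)\nu),\qquad D_{r_2}(\mu\nu),\qquad D_{r_k}\nu\quad(k\ge3)$$
are all of the form $O(\epsilon)\nu$, with coefficients independent of $\psi$. Hence $d\nu=\nu\omega$ for a one-form $\omega$ that is independent of $\psi$, stays bounded as $\epsilon\to0$, and satisfies
$$\omega(r_2)=-D_{r_2}\log|\mu|+O(\epsilon),\qquad\omega(r_3)=O(\epsilon).$$
Taking the exterior derivative gives $\nu\,d\omega=0$. At the origin,
$$d\omega(r_2,r_3)=\partial_2\partial_3\log|\mu|+O(\epsilon)=\frac1{\sigma_3}-\frac1{\sigma_2}+O(\epsilon),$$
which is nonzero for small $\epsilon\ne0$.

If only $\mathcal P\psi=O(\|y\|^4)$ is assumed, then (18) and (19) hold up to $O(\|y\|^3)$, and $d\nu=\nu\omega$ holds up to $O(\|y\|^2)$. We still obtain $\nu(0)=0$, so all $\lambda_i(0)$ are equal. The quantities required to be nonzero depend continuously on the jet. This proves the claim.

*Step 3: generic jets.* The equations $\partial^\gamma\mathcal P\psi(y)=0$, for $|\gamma|\le3$, form a linear system in the derivatives of $\psi$ of orders two to five. Its matrix $M$ is rational in the jet, with powers of $\det\nabla^2b$ as denominators. Let $M'$ be $M$ augmented by the rows
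$$H_{kl}\,\partial_i\partial_j\psi-H_{ij}\,\partial_k\partial_l\psi .$$
By Step 2, $M$ and $M'$ have equal rank on an open set of jets. Each attains its maximal rank off an algebraic hypersurface, so their maximal ranks coincide. Let $R_d$ be the numerator of a nonzero minor of $M$ of this size. Where $R_d\ne0$, Cramer's rule writes each added row as a combination of rows of $M$, with coefficients that are smooth in the jet.

*Step 4: conclusion.* Under the hypotheses, $T$ is an analytic diffeomorphism and $H\succ0$. The value of $R_d$ at the jet is an analytic function of $y$ that is not identically zero. It is therefore nonzero on an open set of full measure.

The equation $\mathcal P\tilde a=0$ has smooth coefficients and can be differentiated in the sense of distributions. Step 3 then gives $\nabla^2\tilde a=c(y)H$ almost everywhere, with $c$ locally bounded. Both $H$ and $cH$ are Hessians, so $(\partial_kc)H_{ij}=(\partial_jc)H_{ik}$ as distributions. Multiplying by $H^{-1}$ shows that $\nabla c=0$, and (15) gives $c>0$.

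Thus $\nabla\tilde a=c\nabla a+e$ for a constant vector $e$. Since $T$ is onto, $c\nabla b(x)+e\in\partial\tilde b(x)$ for every $x$. Hence $\tilde b=cb+\langle e,\cdot\rangle+\mathrm{const}$, and $\tilde F=cF+\mathrm{const}$. Up to affine terms, the second pair is (5). Its convexity forces (6), and Example 2 gives the converse. ∎

### H. Proof of Proposition 2

For small $\epsilon$, the map $T$ is a bi-Lipschitz diffeomorphism and a strict contraction fixing the origin. The frame $r_1,r_2$ of Appendix G exists globally and is uniformly close to a constant frame along the axes. Moreover, $|\Gamma_{ij}(y)|\le C\epsilon(1+\|y\|)^{-2}$.

Each integral curve of $r_2$ is a graph over the $y_2$-axis and crosses $\{y_2=0\}$ once. Along it, $\int|\Gamma_{12}|\le C\epsilon$. The analogous statement holds for $r_1$. Prescribe bounded continuous values of $\lambda_1$ on $\{y_2=0\}$ and of $\lambda_2$ on $\{y_1=0\}$. Integrating (18) along these curves gives a contraction on pairs of bounded continuous functions. So (18) has a bounded continuous solution for all such data.

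Define $\Psi$ by $\Psi(r_i,r_j)=\lambda_i\delta_{ij}$. In the plane, the two equations (18), read as distributions, are exactly the conditions for $\Psi$ to be a Hessian. So $\Psi=\nabla^2\psi$ for some $\psi\in C^2$. The field $\nabla\psi\circ T^{-1}$ has the bounded symmetric Jacobian $\Psi J^{-1}$, and hence equals $\nabla\chi$ for some $\chi\in C^2$.

The convexity and smoothness bounds on $f$ and $g$ hold with a uniform margin. Thus, for small $t$, the functions $a+t\psi$ and $b+t\chi$ define an admissible pair. It has the operator $T$ and the objective $F+t(\chi-\psi)$.

Finally, suppose that $\chi-\psi$ is constant. Then $\nabla\psi=\nabla\psi\circ T$. Since $T$ is a strict contraction, $\nabla\psi$ is constant, and the data vanish. The linear map from the data to $\nabla(\chi-\psi)$ is therefore injective, which proves the claim. ∎
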